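# EXACT SCALE-WISE EXTRAPOLATION: AN ISOMORPHISM THEOREM FOR SELF-SIMILAR RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical normalizing flows reach new scales by repeating one level, on the premise that a self-similar distribution has a self-similar generator. We determine when this premise holds, for stationary self-similar fields on $\mathbb R^d$ and for levels that are measurable maps in infinite volume. Four properties of such a field are equivalent:

- it can be approximated at all scales at once by repeating a level of finite range and finite memory;
- it can be approximated by patchworks of its own independent copies;
- one repeated invertible level generates it exactly from independent normal latents, with coarse values arbitrarily close to its block averages;
- it is isomorphic to white noise by a map that commutes with translations and dilations.

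The main step extends Ornstein's theorem on factors of Bernoulli shifts to the non-unimodular group of translations and dilations. The scaling limit of the critical 2D Ising magnetization has these properties, while some ergodic Gaussian fields do not. We also show that every ergodic self-similar field with aperiodic block averages has an exact invertible level once a side channel of arbitrarily small entropy is added, although its latents need not determine the field. The results give neither smoothness nor rates.

## 1 INTRODUCTION

A renormalization group (RG) fixed point looks the same at every scale, so it is natural to sample it by applying one coarse-to-fine map repeatedly. This idea underlies hierarchical generative models of critical systems (Li & Wang, 2018; Marchand et al., 2023; Hasenfratz et al., 2026). Anonymous (2026) train a hierarchical flow with a learned coarse graining on the critical Ising model, copy one level, and obtain accurate samples on much larger lattices. Their theory addresses the uniqueness of a hierarchy that fits exactly. It leaves open whether self-similarity guarantees that a repeatable level exists.

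Three things could go wrong. The fine field, given the coarse one, might not be a translation-equivariant function of independent noise. That function might not be invertible. Finally, the latents of all levels together might not determine the field, so that the sampler never forgets its starting configuration. The last phenomenon is familiar from the theory of decreasing filtrations (Vershik, 1995).

For translations alone, Ornstein theory settles such questions through the entropy per site (Ornstein, 1970; Ornstein & Weiss, 1987). With dilations this count breaks down. Most sites of a hierarchy belong to its few finest levels, whereas extrapolation requires accuracy at every level. We use this imbalance instead: distant coarse levels carry so little entropy that an estimate on finitely many adjacent levels controls all of them.

### 1.1 Contributions

**A characterization of exact extrapolation.** A self-similar field has exact invertible levels that forget their input, with coarse values arbitrarily close to its block averages, if and only if it can be approximated by patchworks of independent copies of itself. Approximation by non-invertible levels of finite range and memory already implies this (Theorem 1).

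**An isomorphism theorem.** Every nontrivial function of white noise that commutes with translations and dilations is isomorphic to white noise, with the same symmetries (Theorem 2).

**Exact levels without mixing.** For ergodic fields with aperiodic block averages, an exact invertible level exists after an arbitrarily small enlargement of the coarse variables (Theorem 3).

**The critical Ising field.** The criterion holds for the planar Ising magnetization field, and in any dimension under a one-point bound and the existence of a scaling limit (Theorem 4).

## 2 METHOD

**Self-similar fields.** Let $H$ be $2^{\mathbb Z}$ or $(0,\infty)$, and let $G$ be the group of maps $g=(u,r):x\mapsto u+rx$ with $u\in\mathbb R^d$ and $r\in H$. We identify $g$ with the cube $Q_g=u+r[0,1)^d$, and write $g_Q$ for the element that corresponds to a cube $Q$.

A *$G$-system* is a standard probability space $(\Omega,P)$ with a measure-preserving Borel action of $G$. A *factor map* between systems preserves the measure and commutes with $G$. An *isomorphism* is an invertible factor map. Null sets are ignored.

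For a function $X$ on $\Omega$ put $X_g(\omega)=X(g^{-1}\omega)$ and $X_Q=X_{g_Q}$. A *self-similar field* is a $G$-system with a nonconstant $X\in L^1$ such that the $X_Q$, over dyadic cubes of side at most 1, generate the $\sigma$-algebra.

The main example is a stationary random distribution $\Phi$ of scaling dimension $\Delta$ with locally integrable covariance. There $X_g$ is the normalized block average
$$X_g=r^{\Delta-d}\,\Phi(\mathbf 1_{Q_g}).\tag{1}$$
White noise is given by the same formula with $\Delta=d/2$.

**Repeated rules.** Attach i.i.d. latents to the dyadic cubes and fix $k$. For a dyadic cube $Q$, let $A$ be its $k$-th ancestor. The *window* of $Q$ consists of the dyadic cubes that are larger than $Q$, no larger than $A$, and contained in $A$ or in one of its $3^d-1$ neighbors. A *repeated rule* computes an output $\hat X_Q$ from the position of $Q$ in $A$ and the latents in its window, using the same measurable function for every $Q$.

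These are the outputs obtained by repeating a translation-equivariant level of finite range whose state forgets its input after finitely many steps. Conversely, such a level implements any repeated rule by storing the position and the window in its state.

**Exact flows.** Given a real function $y$ on $\Omega$ and a function $z$ with values in a standard Borel space, define coarse fields and latent fields on $\mathbb Z^d$ by
$$y_\ell(i)=y_{(2^\ell i,\,2^\ell)},\qquad z_\ell(i)=z_{(2^{\ell+1}i,\,2^{\ell+1})},\qquad \ell\in\mathbb Z .$$
The pair $(y,z)$ is an *exact flow* if the $y_\ell$ together generate the $\sigma$-algebra of $\Omega$, the field $z_0$ is i.i.d. and independent of $y_1$, and
$$\sigma(y_0)=\sigma(y_1,z_0).\tag{2}$$
Equation (2) defines an invertible *level* $(y_{\ell+1},z_\ell)\mapsto y_\ell$. It is the same map for every $\ell$, and it turns a shift by one coarse site into a shift by two fine sites.

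The flow is *forgetful* if
$$\sup_i\ \mathbb E\,\big|y_0(i)-\mathbb E[y_0(i)\mid z_0,\dots,z_k]\big|\longrightarrow0\qquad(k\to\infty).\tag{3}$$
Then $y_0$ and $(z_0,z_1,\dots)$ determine each other, so the RG map $y_0\mapsto y_1$ is a one-sided Bernoulli shift.

**Patchworks.** Let $m(dg)=r^{-d}\,du\,dh(r)$ be the left Haar measure of $G$, where $dh$ is the Haar measure of $H$ that gives $[1,2)$ mass 1. For $\rho\in(0,1]$, draw a Poisson process of cubes with intensity $\rho m$, and give each cube $b$ an independent sample $\omega^b$ of $P$. Let $b(g)$ be the smallest of these cubes that contains $Q_g$, with ties broken lexicographically. It exists almost surely. The *patchwork* is
$$X^\rho_g=X_g\big(\omega^{b(g)}\big).\tag{4}$$
For small $\rho$ it consists of independent copies of the field on large regions of position and scale.

## 3 EXISTENCE OF A REPEATABLE LEVEL

We characterize the fields that one level generates (Theorem 1), state the isomorphism theorem behind the characterization (Theorem 2), and show what survives when the criterion fails (Theorem 3). Proofs are in Appendix B.

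**Theorem 1** (Characterization). *For a self-similar field the following are equivalent.*

*(i) For every $\varepsilon>0$, some repeated rule can be coupled with the field so that $\mathbb E|X_Q-\hat X_Q|\le\varepsilon$ for all dyadic $Q$.*

*(ii) For every $\varepsilon>0$, some patchwork can be coupled with the field so that $\mathbb E|X_g-X^\rho_g|\le\varepsilon$ for all $g\in G$.*

*(iii) The field is a factor of white noise.*

*(iv) The field is isomorphic to white noise.*

*(v) For every $\varepsilon>0$ there is a forgetful exact flow with $\mathbb E|y-X|\le\varepsilon$ whose latents are standard normal vectors in $\mathbb R^{2^d-1}$.*

Condition (i) is what a practitioner asks of an architecture. It is approximate, requires no invertibility, and involves only the dyadic grid. Condition (ii) mentions no generator and can be checked on a model. In (v), $\varepsilon$ measures only the distance between the coarse values and the block averages. The flow itself has no error, and its latents determine the whole field.

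A *joining* of two $G$-systems is a $G$-invariant coupling.

**Theorem 2** (Isomorphism). *Every nontrivial factor of white noise on $\mathbb R^d$, as a $G$-system, is isomorphic to white noise. Moreover, the graphs of isomorphisms are weakly dense in the joinings of the two systems.*

**Levels that need not forget.** The next result separates the existence of a level from property (3).

**Theorem 3** (Exact levels). *Let $X$ be a self-similar field of the form (1). Assume that integer translations act ergodically on $\Omega$ and that the field of unit block averages is almost surely aperiodic. For every $\varepsilon>0$ there is an exact flow with $|y-X|\le\varepsilon$ such that $y_0$ determines the unit block averages and has entropy at most $\varepsilon$ per site relative to them. The law of a latent is not prescribed and may be degenerate.*

Under these assumptions, a slightly enlarged coarse graining always permits exact upsampling from an infinite coarse sample. Sampling from noise alone is the stronger demand.

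## 4 APPLICATIONS

### 4.1 Ising model: an exact level at the phase transition

Consider the nearest-neighbor ferromagnetic Ising model on $\mathbb Z^d$ in zero field. Let $\langle\sigma_0\rangle_n^+$ be the magnetization at the center of $[-n,n]^d$ with plus boundary condition.

**Theorem 4** (Ising fields). *Suppose that, for some $0<\Delta<d/2$:*

*(H1) $\langle\sigma_0\rangle^+_n\le Cn^{-\Delta}$ for all $n\ge1$;*

*(H2) along a sequence $a\to0$, the variables $X^a_g=(r/a)^{\Delta-d}\sum_{x:\,ax\in Q_g}\sigma_x$ converge in finite-dimensional distributions to a self-similar field.*

*Then the limit has all the properties in Theorem 1.*

The proof is in Appendix C. For $d=2$ at the critical temperature, both hypotheses hold with $\Delta=1/8$ and $H=(0,\infty)$. For (H1) see Duminil-Copin et al. (2011). For (H2) see Camia et al. (2015) and Chelkak et al. (2015); the two-point bound extends their convergence from smooth test functions to indicators of cubes.

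**Corollary 5.** *The critical planar Ising magnetization field is isomorphic to white noise by a map that commutes with all translations and dilations. It is generated exactly from i.i.d. normal latents by one repeated invertible measurable level, with coarse values arbitrarily close in $L^1$ to its block averages.*

### 4.2 Other fields: examples and a counterexample

Self-similar fields built from multiple Wiener–Itô integrals of white noise with homogeneous kernels (Dobrushin, 1979) satisfy (iii) by construction. They therefore have invertible generators, even when their defining formula loses information.

Self-similarity and ergodicity alone do not suffice. Take $H=2^{\mathbb Z}$, $0<\Delta<1$, and a symmetric, nonatomic, singular probability measure $\nu$ on $\{1\le|k|<2\}$. Consider the centered Gaussian field with spectral measure
$$\sum_{n\in\mathbb Z}4^{\Delta n}\,\nu(2^{-n}\,\cdot\,).$$
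It is self-similar. Its block averages are finite because the Fourier transform of a cube is $O(1/|k|)$. The unit block averages have nonatomic singular spectrum, so they are ergodic with zero entropy. A nontrivial factor of an i.i.d. field has positive entropy, so (iii) fails.

## 5 DISCUSSION

For self-similar fields, approximate extrapolation in the sense of (i) and exact invertible extrapolation in the sense of (v) are the same property. Requiring a normalizing flow costs no generality at the measurable level.

Theorem 2 also limits what can be read from a flow. The Ising level constructed here is measurably conjugate to a Haar step on white noise, although the two fields have different scaling dimensions. Invertibility, symmetry and exact fit therefore do not identify a universality class. An interpretation of learned levels must rely on additional structure, such as the locality and regularization used by Anonymous (2026).

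**Limitations.** The exact levels are measurable maps of infinite fields. Each output is a limit in probability of finite-range functions, but we obtain no rate and no smoothness. The coarse values store auxiliary information in their low-order digits. Corollary 5 concerns the scaling limit rather than a finite lattice, and we do not verify (H1) and (H2) in three dimensions. We do not know whether the Ising field has a forgetful exact flow with $y=X$.

## A RELATED WORK

**Isomorphism theory.** Ornstein (1970) proved that factors of Bernoulli shifts are Bernoulli. Ornstein & Weiss (1987) developed the theory for a large class of unimodular amenable groups, which does not contain $G$. Wilkens (2023) constructs isomorphisms between Poisson systems over locally compact groups. Theorem 2 concerns all their factors for the group $G$, and we know of no earlier result of this kind for a non-unimodular group.

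Several of our tools are classical. Condition (ii) is modeled on almost block independence (Shields, 1979). The Baire argument on joinings goes back to Burton and Rothstein (see Burton et al., 2000). The sequential coupling is that of Marton (1986).

**Filtrations.** Vershik (1995) and Hoffman & Rudolph (2002) give criteria for generation by independent innovations, without a spatial action. Lanthier & de la Rue (2022) study filtrations of invariant $\sigma$-algebras. Austin (2018) splits a Bernoulli factor off any extension, at a small cost in entropy. Theorem 3 arranges for the same splitting to hold at every scale.

**Representations of critical fields.** Fractional Gaussian processes have linear wavelet expansions with independent coefficients (Meyer et al., 1999). The critical planar Ising model on the lattice is a factor of an i.i.d. field under translations (van den Berg & Steif, 1999). Its scaling limit has been constructed from the Gaussian free field and independent signs (Alcalde López et al., 2026) and from its interfaces (Cahen et al., 2026). Corollary 5 gives an invertible representation by white noise that commutes with dilations.

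## B PROOFS FOR SECTION 3

The central step is Proposition B.4, which approximates any joining with Poisson noise by a factor map. Appendices B.4 and B.5 deduce Theorems 1 and 2 from it. Appendix B.6 proves Theorem 3 independently.

### B.1 Notation and setting

**Poisson noise.** Let $\mathbb M$ be the space of locally finite point configurations on $G\times[0,1]$, with the vague topology and the left action of $G$. Let $\mathcal N$ be $\mathbb M$ with the Poisson law of intensity $m\times\mathrm{Leb}$. Integer translations act on $\mathcal N$ as a Bernoulli shift, and every nonzero translation is mixing.

Each patchwork is a factor of $\mathcal N$. Indeed, use the marks to thin the points and to sample the $\omega^b$, and write (4) in the form $X_{b^{-1}g}(\omega^b)$ with $b=b(g)$, which has the same law.

**Cells.** Put $B=\{(u,r)\in G:u\in[0,1)^d,\ 1\le r<2\}$. The cells $B_Q=g_QB$, over dyadic $Q$, partition $G$. The right Haar measure of $G$ is $du\,dh(r)$.

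**Couplings.** The couplings of two fixed systems form a compact metrizable convex set, in the weakest topology that makes $\lambda\mapsto\int f\otimes\varphi\,d\lambda$ continuous for all $f,\varphi\in L^2$. For $f,\varphi\in L^1$, the function $\int|f-\varphi|\,d\lambda$ is also continuous. The joinings form a closed subset. Since $G$ is amenable, every nonempty closed convex $G$-invariant set of couplings contains a joining.

For fixed $\varphi$, the function $\inf_f\|\varphi-f\|_{L^2(\lambda)}$ is upper semicontinuous in $\lambda$. Hence the graphs of factor maps, in either direction, form a $G_\delta$ set of joinings.

**Cited results.** We write $h$ for entropy per site. Besides its standard properties we use four results. An extension is *relatively Bernoulli* if it is generated by its base together with an i.i.d. field that is independent of the base.

(R1) Let $V$ be a finite-valued function on a free ergodic $\mathbb Z^d$-system of infinite entropy. There is a function $U$ whose translates are i.i.d. uniform and jointly independent of the translates of $V$ (the relative Sinai theorem: Thouvenot, 1975; Danilenko & Park, 2002; Seward, 2020).

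(R2) On an invariant conull set, a free $G$-system has a Borel cross section $\Sigma$ such that $\{g:g^{-1}\omega\in\Sigma\}$ is locally finite and always meets one fixed compact set (Kyed et al., 2015). Because $G$ is amenable, the orbit relation on $\Sigma$ is, off a set with null saturation, an increasing union of finite Borel equivalence relations (Connes et al., 1981).

(R3) Let $\mathcal A\subset\mathcal B$ be invariant $\sigma$-algebras of an ergodic $\mathbb Z^d$-system, with free action on $\mathcal A$, and let $\delta>0$. There is an invariant $\mathcal C$ between them with $h(\mathcal C\mid\mathcal A)<\delta$ such that $\mathcal B$ is relatively Bernoulli over $\mathcal C$ (Austin, 2018).

(R4) Fix a free ergodic base and consider its ergodic extensions. Suppose that, for every $\eta>0$, a finite-valued process can be joined over the base with a factor of base $\times$ i.i.d. so that the two differ at the origin with probability less than $\eta$. Then the process generates a relatively Bernoulli extension. An increasing join of relatively Bernoulli extensions is also relatively Bernoulli (Thouvenot, 1975; Kieffer, 1984). These facts pass from $\mathbb Z$ to $\mathbb Z^d$ by an orbit equivalence of the base, as in Austin (2018).

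### B.2 Preliminary lemmas

**Lemma B.1** (Factors of noise). *A nontrivial factor $\Omega$ of $\mathcal N$ is a free $G$-system, and $\mathbb Z^d$ acts on it ergodically with infinite entropy.*

*Proof.* Under $\mathbb Z^d$ the system is a nontrivial factor of a Bernoulli shift, so it is ergodic with entropy $h>0$. Dilation by 2 conjugates this action to that of $2\mathbb Z^d$, whose entropy is $2^dh$. Hence $h=\infty$.

The translations that fix $\omega$ form a closed subgroup, which is unchanged when $\omega$ is translated. It is almost surely constant by ergodicity, and trivial by mixing. Commutators in $G$ are translations, so the stabilizer of $\omega$ is abelian. If the stabilizer is nontrivial, its elements therefore have a unique common fixed point in $\mathbb R^d$. The distribution of that point is a finite translation-invariant measure, so it vanishes. □

**Lemma B.2** (Rokhlin maps). *Let $\Omega$ be free, $C\subset G$ compact and $\delta>0$. On an invariant conull set there is a Borel map $s$ with $s(\omega)\in G\omega$ such that $g\mapsto s(g^{-1}\omega)$ takes finitely many values on each compact set and is constant on $C$ with probability greater than $1-\delta$. The law of $s$ is nonatomic.*

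*Proof.* In (R2), choose $\pi(\omega)=g^{-1}\omega\in\Sigma$ measurably, with $g$ in the fixed compact set. Then $g\mapsto\pi(g^{-1}\omega)$ takes finitely many values on compact sets. Let $t_n$ select one point in each class of the $n$-th finite relation. Almost surely the values taken on $C$ eventually lie in one class, so $s=t_n\circ\pi$ works for large $n$.

Each fiber of $s$ lies in an orbit. Orbits are null, because $G$ has no nonzero finite left-invariant measure. □

**Lemma B.3** (Patches are large). *For compact $C\subset G$ and any $g$, the map $b(\cdot)$ is constant on $gC$ with probability $1-O_C(\rho)$.*

*Proof.* By invariance let $g$ be the identity. Consider the cubes that contain some but not all of the $Q_\gamma$, $\gamma\in C$. Their sides $r$ are bounded below, and the corners of those with side $r$ fill a volume $O(r^{d-1})$. They therefore have finite $m$-measure. If none of them belongs to the Poisson process, then $b$ is constant on $C$. □

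### B.3 Factor maps onto noise

**Proposition B.4.** *Let $\Omega$ be a nontrivial factor of $\mathcal N$. The graphs of factor maps $\Omega\to\mathcal N$ are dense in the joinings of $\Omega$ and $\mathcal N$.*

The proof has four steps. Step 1 imitates a given joining with the help of an auxiliary grid. Step 2 removes the grid. Step 3 corrects the output to an exact Poisson process. Step 4 applies Baire's theorem.

**Tests.** For laws on $\Omega\times\mathbb M$ with first marginal $P$, weak convergence is determined by a countable family of *tests*
$$f(\omega)\varphi(\Pi),\qquad 0\le f\le1,\quad \varphi(\Pi)=e^{-\int\psi\,d\Pi},$$
where $f$ is measurable and $\psi\ge0$ is continuous with compact support. We choose the family so that its functions $\varphi$ span a dense subspace of $L^2(\mathcal N)$.

**Labels.** Fix $j\ge1$ and cut $B\times[0,1]$ into finitely many boxes of positive measure and diameter at most $1/j$. The *label* of a dyadic cube $Q$ lists the numbers of points of $g_Q^{-1}\Pi$ in these boxes if their total is at most $j$, and is $*$ otherwise. Under $\mathcal N$ the labels are i.i.d. with a law $p$ of full support on a finite set. Put $c=\max\log(1/p)$.

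For a $G$-invariant point process define
$$D_n=\lim_{L\to\infty}L^{-d}\,\mathrm{KL}\big(\text{labels of the cubes of sides }1,\dots,2^{n-1}\text{ in }[0,L)^d\ \big\|\ p^{\otimes}\big),$$
along multiples $L$ of $2^n$. Relative entropy with respect to a product is superadditive, so this limit is also the supremum.

By the chain rule, each additional label adds at most $c$ to the relative entropy. There are at most $2^{1-k}$ cubes of side at least $2^k$ per unit volume. Therefore
$$\sup_nD_n\le D_k+c\,2^{1-k}.\tag{B.1}$$

*Proof of Proposition B.4.* Let $\lambda$ be a joining.

**Step 1: copying on a grid.** Fix $j$, $k$, $\eta>0$ and finitely many tests. Their functions $\varphi$ depend only on the points over a compact set $C\subset G$, which we take to contain the identity $e$. We choose in turn a large integer $K$, a function $V$, and a large integer $N$.

Let $S=\{(u,r):2^{-K}\le r<1\}$. The functions $f\circ\gamma^{-1}$, for $\gamma=(u,r)\in S$ with $u\in[0,1)^d$, form a relatively compact subset of $L^1$. Choose a finite-valued $V$ such that each of them is within $\eta$ in $L^1$ of a function of $V$. Take $U$ from (R1), which applies by Lemma B.1. Write $V_v$ and $U_v$ for the translates by $v\in\mathbb Z^d$.

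For each box $\Lambda=v+[0,N)^d$ with $v\in N\mathbb Z^d$, define the tile $S_\Lambda=\{(u,r)\in S:u\in\Lambda\}$. Use $U_v$ to sample a configuration on this tile from
$$\lambda\big(\Pi|_{S_\Lambda}\in\cdot\mid V_\Lambda\big),\qquad V_\Lambda=(V_w)_{w\in\Lambda\cap\mathbb Z^d}.$$
This defines an $N\mathbb Z^d$-equivariant map $F_0$ from $\Omega$ to configurations over $S$. The pair $(V_\Lambda,F_0|_{S_\Lambda})$ has the law of $(V_\Lambda,\Pi|_{S_\Lambda})$ under $\lambda$. In particular, each tile is exactly Poisson.

On a cubic array of $M^d$ tiles, the law of $F_0$ is the image of the joint law of the $V_\Lambda$ under a product kernel. The Poisson law is the image of the product of their marginals under the same kernel. Data processing gives
$$\mathrm{KL}(F_0\text{ on the array}\,\|\,\text{Poisson})\le(MN)^d\tau_N,\qquad \tau_N=N^{-d}\,\mathrm{Ent}(V_\Lambda)-h(V),\tag{B.2}$$
where $\mathrm{Ent}$ is Shannon entropy. Here $\tau_N\to0$ as $N\to\infty$.

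Next choose a uniform coset $T$ of $2^{K\mathbb Z}$ in $H$. For each $r\in T$, independently choose a uniform coset $\Gamma_r$ of $rN\mathbb Z^d$ in $\mathbb R^d$. The random set
$$\theta=\{(u,r):r\in T,\ u\in\Gamma_r\}$$
defines a $G$-system $\Theta$. Given $T$, translations act on it by rotating a product of tori, so they have zero entropy.

For each $r\in T$, pick $g\in\theta$ of scale $r$ and place $gF_0(g^{-1}\omega)$ over the slab $gS$. The choice of $g$ does not matter, by the equivariance of $F_0$. The slabs partition $G$, so we obtain a $G$-equivariant map $F_1:\Omega\times\Theta\to\mathbb M$. Let $\lambda'$ be the law of $(\omega,F_1(\omega,\theta))$, with $\theta$ independent of $\omega$.

We first compare $\lambda'$ with $\lambda$. Take $g\in\theta$ with $e\in gS$ and put $\gamma=g^{-1}$. Its scale is Haar-uniform in $[2^{-K},1)$, and its position is uniform modulo $N$. Hence $\gamma C$ lies in a single tile $S_\Lambda$ with probability $1-O_C(K^{-1}+N^{-1})$. For such $\theta$, the conditional expectation of a test is
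$$\mathbb E\big[f(\gamma^{-1}\omega)\,\varphi(\gamma^{-1}F_0(\omega))\big].$$
The first factor is within $\eta$ of a function of $V_\Lambda$, and the second depends only on the tile. By the invariance of $\lambda$, this expectation is within $2\eta$ of $\int f\varphi\,d\lambda$.

We now bound $D_k$. With probability at least $1-k/K$, the scales $[1,2^k)$ lie in one slab. Its tiles have side at least $N$, so (B.2) bounds the relative entropy of the labels by $\tau_N$ per unit volume. For the other $\theta$ we use the bound $2c$. Convexity gives
$$D_k(\lambda')\le\tau_N+2ck/K .$$
Thus $K$, $V$ and $N$ can be chosen so that $\lambda'$ is within $3\eta$ of $\lambda$ on the tests and $D_k(\lambda')\le\eta$.

**Step 2: removing the grid.** We claim that $\lambda'$ is a weak limit of laws of $(\omega,F(\omega))$ with $F:\Omega\to\mathbb M$ equivariant.

Take any finite set of tests, a compact set $C\ni e$ for them, and a map $s$ from Lemma B.2. By freeness, $\omega=\kappa(\omega)s(\omega)$ for a unique $\kappa(\omega)\in G$. For a Borel map $\vartheta:\Omega\to\Theta$ put
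$$\theta(\omega)=\kappa(\omega)\,\vartheta(s(\omega)),\qquad\theta_g(\omega)=g\,\theta(g^{-1}\omega).$$
The element $g\kappa(g^{-1}\omega)$ is the unique one that takes $s(g^{-1}\omega)$ to $\omega$. So, for fixed $\omega$, the grid $\theta_g(\omega)$ depends on $g$ only through $s(g^{-1}\omega)$.

Let $F(\omega)$ have, over each $g\in G$, the points that $F_1(\omega,\theta_g(\omega))$ has there. This configuration is locally finite, and $F$ is equivariant. With probability greater than $1-\delta$ it agrees over $C$ with $F_1(\omega,\theta(\omega))$.

Choose $\vartheta$ at random. Partition $\Omega$ into finitely many sets of probability at most $\delta$ under the law of $s$, and give each an independent sample of $\Theta$. For fixed $\omega$, the grid $\theta(\omega)$ then has the law of $\Theta$. Hence
$$\int f(\omega)\,\varphi\big(F_1(\omega,\theta(\omega))\big)\,dP(\omega)$$
has mean $\int f\varphi\,d\lambda'$. It is a sum of independent terms, each bounded by the probability of its set, so its variance is at most $\delta$. For small $\delta$, some $\vartheta$ approximates all the chosen tests. This proves the claim.

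Let $F^{(n)}$ be a sequence given by the claim. We show that
$$\limsup_nD_k(F^{(n)})\le D_k(\lambda').\tag{B.3}$$
Group the labels of sides $1,\dots,2^{k-1}$ into a finite-valued process $\zeta$, stationary under $2^k\mathbb Z^d$. Under $\lambda'$ the intensity is $m\times\mathrm{Leb}$, so the labels are almost surely continuous functions of the configuration. Up to normalization, $D_k$ is a cross-entropy term minus $h(\zeta)$. The cross-entropy term depends on the law of one label, so it converges.

For any finite-valued $V'$ on $\Omega$,
$$h(\zeta)\ge h(V')-h(V'\mid\zeta).$$
The term $h(V')$ does not depend on $n$. The term $h(V'\mid\zeta)$ is an infimum of normalized conditional entropies on finite boxes, so it is upper semicontinuous. Therefore
$$\liminf_nh_{F^{(n)}}(\zeta)\ \ge\ h(V')-h_{\lambda'}(V'\mid\zeta)\ =\ h_{\lambda'}(\zeta)-h_{\lambda'}(\zeta\mid V').$$
Under $\lambda'$, the process $\zeta$ is a factor of $\Omega\times\Theta$, and $\Theta$ has zero entropy. The last term therefore tends to zero as $V'$ is refined. This proves (B.3).

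Now, for each $j$, choose $k$ with $c\,2^{1-k}\le1/(2j)$ and apply Steps 1 and 2 to the first $j$ tests, with $\eta<1/(2j)$. By (B.1) we obtain equivariant maps $E_j:\Omega\to\mathbb M$ such that
$$\mathrm{law}(\omega,E_j(\omega))\to\lambda,\qquad \sup_nD_n(E_j)\le1/j,\tag{B.4}$$
where the second statement uses the labels with parameter $j$.

**Step 3: correcting the law.** Fix $j$ and $n$, and put $L=4^n$. Order the dyadic cubes of sides $1,\dots,2^{n-1}$ in $[0,L)^d$ from large to small. For each cube, consider the expected relative entropy, with respect to $p$, of its label in $E_j(\omega)$ given all earlier labels.

By the chain rule, the sum of these quantities over the cubes of side $2^i$ is at most the relative entropy of all the listed labels of side at least $2^i$. By dilation invariance and (B.4), this is at most $(L/2^i)^d/j$. So their average is at most $1/j$ *on each level separately*.

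Go through the cubes in order. Using fresh randomness, couple each label maximally, given the earlier ones, with a new label of law $p$. The new labels are i.i.d. By Pinsker's inequality, the mean fraction of changed labels on each level is at most $j^{-1/2}$. Sample a Poisson process $\Pi$ conditionally on having the new labels. Then $(\omega,\Pi)$ is a coupling of $\Omega$ and $\mathcal N$.

Choose $g$ uniformly, with respect to $du\,dh$, from
$$A_n=\{(u,r):u\in[0,L)^d,\ 1\le r<2^n\}.$$
These sets are right Følner sets, because $2^n/L\to0$ and $n\to\infty$. Hence any limit point $\lambda_j$ of the laws of $(g^{-1}\omega,g^{-1}\Pi)$ is a joining.

Let $\varphi=e^{-\int\psi\,d\Pi}$ belong to a test, with $\psi$ supported over a compact set $C$. The set of $g$ for which $gC$ meets $B_Q$ is $g_QBC^{-1}$. Its right Haar measure is a constant multiple of that of $B_Q$. Consequently, the probability that $gC$ meets a cell whose label was changed or equals $*$ is
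$$O_C\big(j^{-1/2}+p(*)\big),$$
and the probability that $gC$ leaves $A_n$ tends to zero with $n$.

Outside these events, the points of $E_j(\omega)$ and $\Pi$ in the cells that meet $gC$ are paired within the small boxes. The relevant elements $g^{-1}g_Q$ lie in a fixed compact set, $\psi$ is uniformly continuous, and the expected number of Poisson points involved is bounded. Since $p(*)\to0$ as $j\to\infty$ and $E_j$ is equivariant, it follows that
$$\int\big|\varphi(E_j(\omega))-\varphi(\Pi)\big|\,d\lambda_j\longrightarrow0\qquad(j\to\infty).\tag{B.5}$$

**Step 4: category.** By (B.4) and (B.5), $\lambda_j\to\lambda$. Under $\lambda_j$, each $\varphi(\Pi)$ is within $o(1)$ in $L^2$ of a function of $\omega$. So, for every test function $\varphi$ and every $\varepsilon>0$, the open set of joinings with $\inf_f\|\varphi-f\|_2<\varepsilon$ is dense. By Baire's theorem, the intersection of these sets over all tests and rational $\varepsilon$ is dense. Under any joining in that intersection, $\Pi$ is a function of $\omega$. □

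### B.4 Isomorphism and closure

**Proposition B.5** (Isomorphism). *If $\Omega$ is a nontrivial factor of $\mathcal N$, the graphs of isomorphisms are dense in the joinings of $\Omega$ and $\mathcal N$.*

*Proof.* Fix a factor map $F:\mathcal N\to\Omega$, and let $E:\Omega\to\mathcal N$ be any factor map. Apply Proposition B.4 to $\mathcal N$ itself. There are factor maps $A_n:\mathcal N\to\mathcal N$ with
$$\mathrm{law}(\Pi,A_n\Pi)\to\mathrm{law}(EF\Pi,\Pi).$$
Applying $F$ to the second coordinate gives
$$\mathrm{law}(\Pi,FA_n\Pi)\to\mathrm{law}(E\omega,\omega).$$
Thus the graph of $E$ is a limit of graphs of factor maps $\mathcal N\to\Omega$.

The graphs of the maps $E$ are dense by Proposition B.4. So the graphs in both directions form dense $G_\delta$ sets. Their intersection is dense and consists of isomorphisms. The space of joinings is nonempty, since it contains the product. □

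**Proposition B.6** (Closure). *Let $(\Omega,X)$ be a self-similar field. Suppose that for every $\varepsilon>0$ there are $f\in L^1(\mathcal N)$ and a coupling of $\Omega$ and $\mathcal N$ with $\sup_g\mathbb E|X_g-f_g|\le\varepsilon$. Then $\Omega$ is a factor of $\mathcal N$.*

*Proof.* The couplings that satisfy this bound form a closed convex invariant set, which contains a joining. So there are functions $f^{(n)}$ and joinings $\lambda_n$ with $\int|X-f^{(n)}|\,d\lambda_n\le2^{-n}$.

Join $\lambda_n$ and $\lambda_{n+1}$ conditionally independently over $\Omega$. This gives a self-joining of $\mathcal N$ under which $f^{(n)}$ and $f^{(n+1)}$ are at $L^1$ distance less than $2^{1-n}$. By Proposition B.4 there is a factor map $A_n:\mathcal N\to\mathcal N$ with
$$\|f^{(n)}-f^{(n+1)}\circ A_n\|_1<2^{1-n}.$$
The functions $f^{(n)}\circ A_{n-1}\circ\dots\circ A_1$ therefore converge in $L^1$ to some $f$. The process $(f_g)$ has the finite-dimensional distributions of $(X_g)$. Since the $X_g$ generate $\Omega$, this defines a factor map. □

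### B.5 Proof of Theorems 1 and 2

**(i) implies (ii).** Fix $\eta>0$. The set $\{X_\gamma:\gamma\in B\}$ is relatively compact in $L^1$. So there are dyadic cubes $Q_1,\dots,Q_n$ of side at most 1, and Lipschitz functions $\chi_\gamma$ from a finite family, such that
$$\mathbb E\big|X_\gamma-\chi_\gamma(X_{Q_1},\dots,X_{Q_n})\big|\le\eta\qquad(\gamma\in B).$$
For $g=g_Q\gamma$ with $Q$ dyadic, the cubes $g_QQ_i$ are dyadic. Take a rule and a coupling $(\omega,z)$ from (i), and put
$$\tilde X_g=\chi_\gamma(\hat X_{g_QQ_1},\dots,\hat X_{g_QQ_n}).$$
If the rule is accurate enough, then $\mathbb E|X_g-\tilde X_g|\le2\eta$ for all $g$. There is a compact set $C\ni e$ such that $\tilde X_g$ depends only on the latents of cubes in $gC$.

Draw the Poisson cubes, and give each cube $b$ an independent copy $(\omega^b,z^b)$ of the coupling. Put $z^*_Q=z_Q^{b(g_Q)}$. Given the cubes, $z^*$ is i.i.d. with the correct law. Sample $\omega$ from its conditional law given $z=z^*$.

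If $b(\cdot)$ is constant on $gC$, then $\tilde X_g(z^*)=\tilde X_g(z^{b(g)})$. Conditioning on the cubes and using Lemma B.3 gives
$$\mathbb E\big|X_g(\omega)-X_g(\omega^{b(g)})\big|\le4\eta+O_C(\rho)\,\mathbb E|X|$$
for every $g$. This is (ii).

**(ii) implies (iv), and Theorem 2.** Patchworks are factors of $\mathcal N$. By Propositions B.6 and B.5, a field that satisfies (ii) is therefore isomorphic to $\mathcal N$.

White noise satisfies (i). Indeed, let $w_\ell$ be its normalized block averages at side $2^\ell$, and use its Haar coefficients as latents. Then
$$w_\ell(i)=(\text{a linear combination of the latents of its first }k\text{ ancestors})+2^{-dk/2}\,w_{\ell+k}(i'),\tag{B.6}$$
where $i'$ is the $k$-th ancestor and the coefficients depend only on the position of $i$ in it.

Hence white noise is isomorphic to $\mathcal N$. This gives (iv) and turns Proposition B.5 into Theorem 2. The equivalence of (iii) and (iv) follows from Theorem 2.

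**(iv) implies (v).** Identify $\Omega$ with white noise. By martingale convergence, choose $j$ such that $X'=\mathbb E[X\mid w_{-j}]$ satisfies $\mathbb E|X-X'|\le\varepsilon/2$. Let $t\in[0,1)$ be an injective Borel function of the $2^{dj}$ values of $w_{-j}$ inside the unit cube. With $\delta=\varepsilon/2$, put
$$y=\delta\lfloor X'/\delta\rfloor+\delta t .$$
Then $\mathbb E|y-X|\le\varepsilon$ and $\sigma(y_\ell)=\sigma(w_{\ell-j})$.

The field $w_{\ell-j}$ is equivalent to $w_{\ell+1-j}$ together with independent Haar coefficients. Group these coefficients by cubes of side $2^{\ell+1}$. Recode each group, by one fixed isomorphism of probability spaces, as a standard normal vector $z_\ell(i)\in\mathbb R^{2^d-1}$. This is an exact flow.

To prove (3), approximate $y$ in $L^1$ by a Lipschitz function of finitely many values of $w_{-j}$. The same approximation holds at every site. By (B.6), each of these values is determined by $z_0,\dots,z_k$ up to an error of standard deviation $2^{-d(k+1)/2}$. So $y_0(i)$ is close to a function of these latents, uniformly in $i$.

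**(v) implies (i).** Choose $k$ so that the supremum in (3) is at most $\varepsilon$. The conditional expectations in (3) commute with translations by $2^{k+1}\mathbb Z^d$, so there are only finitely many of them up to translation. Approximate each within $\varepsilon$ by a function of finitely many latents, and use the same functions at every level. This is a repeated rule. By dilation invariance its error is at most $3\varepsilon$ at every dyadic cube. □

### B.6 Proof of Theorem 3

For a $\mathbb Z^d$-invariant $\sigma$-algebra $\mathcal A$, let $\mathcal A'$ be its image one octave finer. It is again $\mathbb Z^d$-invariant. Let $\mathcal A_0$ be generated by the unit block averages. Then $\mathcal A_0\subset\mathcal A_0'$, and the action on $\mathcal A_0$ is free.

Given $\mathcal A_n\subset\mathcal A_n'$, use (R3) to choose $\mathcal A_{n+1}$ with
$$\mathcal A_n\subset\mathcal A_{n+1}\subset\mathcal A_n',\qquad h(\mathcal A_{n+1}\mid\mathcal A_n)<\delta_n,$$
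such that $\mathcal A_n'$ is generated by $\mathcal A_{n+1}$ and an independent i.i.d. field $Z^n$. Since $\mathcal A_{n+1}\subset\mathcal A_n'\subset\mathcal A_{n+1}'$, the construction continues. Put $\mathcal A=\bigvee_n\mathcal A_n$, so that $\mathcal A\subset\mathcal A'=\bigvee_n\mathcal A_n'$.

We now specify the $\delta_n$. Along the construction, choose increasing finite partitions $\mathcal P_n\subset\mathcal A_n'$ that together generate $\mathcal A'$, by a diagonal enumeration. Outside a set of probability $2^{-n}$, the partition $\mathcal P_n$ is a function of $\mathcal A_{n+1}$ and of $M_n$ values of a finite sitewise quantization $\zeta^n$ of $Z^n$. Choose the later tolerances so that
$$M_n\Big(\sum_{i>n}\delta_i\Big)^{1/2}\le2^{-n},\qquad\sum_{i\ge0}\delta_i\le\varepsilon .$$

By additivity of relative entropy,
$$h(\zeta^n\mid\mathcal A)\ \ge\ h(\zeta^n\mid\mathcal A_{n+1})-h(\mathcal A\mid\mathcal A_{n+1})\ \ge\ \mathrm{Ent}(\zeta^n_0)-\sum_{i>n}\delta_i .$$
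The left side is the entropy of $\zeta^n_0$ given $\mathcal A$ and the lexicographic past of $\zeta^n$.

At each site, use fresh randomness to couple this conditional law maximally with the unconditional one. The resulting field is i.i.d. and independent of $\mathcal A$. By Pinsker's inequality, it differs from $\zeta^n$ at a site with probability at most $(\sum_{i>n}\delta_i)^{1/2}$. Substituting it for $\zeta^n$ gives a factor of $\mathcal A\times$ i.i.d. that differs from $\mathcal P_n$ with probability at most $2^{1-n}$.

Each $\mathcal P_k$ is coarser than all later partitions, so it has such approximations with arbitrarily small error. By (R4), it generates a relatively Bernoulli extension of $\mathcal A$. By (R4) again, $\mathcal A'$ is relatively Bernoulli over $\mathcal A$. Let $z$ generate the independent i.i.d. field.

Finally, let $t\in[0,1)$ generate $\mathcal A$ and put $y=\varepsilon\lfloor X/\varepsilon\rfloor+\varepsilon t$. Then $\sigma(y_0)=\mathcal A$ and $\sigma(y_{-1})=\sigma(y_0,z_{-1})$, which is (2) after a dilation. Also $\mathcal A_0\subset\mathcal A$ and $h(\mathcal A\mid\mathcal A_0)\le\varepsilon$. The $y_\ell$ determine all dyadic block averages, so they generate $\Omega$. □

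## C PROOF FOR SECTION 4

We prove Theorem 4 by verifying (ii).

By (H1), the Gibbs measure $\mu$ is unique and has mean zero. Imposing plus boundary conditions on disjoint boxes around $x$ and $x'$ gives $\langle\sigma_x\sigma_{x'}\rangle\le C|x-x'|^{-2\Delta}$, by Griffiths' inequality. Since $2\Delta<d$, every set $A$ of sites inside a cube of side $n\ge1$ satisfies
$$\mathbb E\Big(\sum_{x\in A}\sigma_x\Big)^2\le Cn^{2d-2\Delta}.\tag{C.1}$$

By compactness of the space of couplings, it suffices to treat finitely many $g_1,\dots,g_n$, with an error bound that does not depend on them.

**The coupling.** Draw the Poisson cubes. List the distinct cubes $b(g_i)$ in decreasing order, using the order that defines $b(\cdot)$. Start from $\sigma\sim\mu$ on the lattice of mesh $a$. For each listed cube $b$ in turn, resample the spins inside $b$ from their conditional law given the outside. Each step preserves $\mu$.

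Carry out the step for $b$ as follows. Draw a configuration $\sigma^{+}$ in $b$ with plus boundary condition, independently of the past. Using monotone couplings, draw below $\sigma^+$ both the new spins and a sample $\tau^b$ of $\mu$ restricted to $b$. Extend $\tau^b$ to a sample of $\mu$ with fresh randomness. The $\tau^b$ are independent.

Fix $g=g_i$ of side $r$, and put $b=b(g)$ and $f=X^a_g$. Let $\sigma'$ be the configuration just after the step for $b$, and $\sigma''$ the final configuration. We compare $f(\tau^b)$ with $f(\sigma')$, and then $f(\sigma')$ with $f(\sigma'')$.

**Larger scales.** Fix $M\ge1$. By Lemma B.3, the cube $b$ contains the $Mr$-neighborhood of $Q_g$ with probability $1-O_M(\rho)$. On that event, monotonicity and (H1) give, for small $a$,
$$\mathbb E|f(\sigma')-f(\tau^b)|\le2\,\mathbb Ef(\sigma^+)\le CM^{-\Delta}.$$
Here we used that $f(\sigma')$ and $f(\tau^b)$ have mean zero. On the complementary event, (C.1) bounds the error by a constant.

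**Smaller scales.** Let $b_1,\dots,b_k$ be the cubes resampled after $b$. None of them contains $Q_g$. Let $P_i$ be the conditional expectation given the spins outside $b_i$, an orthogonal projection in $L^2(\mu)$.

For any $v$, the two terms in $f-P_iv=(f-P_if)+P_i(f-v)$ are orthogonal. Induction gives the inequality of Sen (2012),
$$\|f-P_1\cdots P_kf\|_2^2\le\sum_i\|f-P_if\|_2^2 .$$
By stationarity,
$$\mathbb E|f(\sigma'')-f(\sigma')|^2=2\langle f,\,f-P_1\cdots P_kf\rangle\le C\Big(\sum_i\|f-P_if\|_2^2\Big)^{1/2}.\tag{C.2}$$

Only the spins in $b_i\cap Q_g$ contribute to $f-P_if$. If $b_i$ has side $sr$, then for small $a$ its term in the sum is at most $C\min(1,s)^{2d-2\Delta}$, by (C.1). The term vanishes if $b_i$ misses $Q_g$.

Sum this bound over all Poisson cubes that meet $Q_g$ without containing it. The expectation of the sum is at most
$$C\rho\Big(\int_{s\le1}s^{d-2\Delta}\,dh(s)+\int_{s>1}s^{-1}\,dh(s)\Big)\le C\rho .$$
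By Jensen's inequality, (C.2) therefore contributes at most $C\rho^{1/4}$ to the mean absolute error.

**The limit.** Given the cubes, the errors are uniformly bounded by (C.1). We may thus average over the cubes and let $a\to0$, which gives
$$\limsup_{a\to0}\ \mathbb E\big|X^a_{g_i}(\sigma'')-X^a_{g_i}(\tau^{b(g_i)})\big|\le CM^{-\Delta}+O_M(\rho)+C\rho^{1/4}$$
for every $i$, with constants independent of $g_1,\dots,g_n$.

By (H2), the two vectors converge in law to $(X_{g_i})_i$ and $(X^\rho_{g_i})_i$. Any subsequential limit of their joint law satisfies the same bound. Choosing $M$ large and then $\rho$ small proves (ii), and Theorem 1 gives the remaining properties. □
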